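# Optimal extraction of clean observations from a hidden density in a mixture model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of size $n$ is drawn from $\theta h+(1-\theta)f$, where $\theta$ and $h$ are known. We ask how many independent observations from $f$ can be produced from it with vanishing total variation error. Let $f$ be bounded below and have Besov smoothness $s$ in dimension $d$, and let $1/\kappa$ be the smallest possible posterior probability that an observation comes from $f$. For $s>d/2$, the answer is $(1-\theta)n/\kappa$, with a sharp constant. For $s<d/2$, no positive fraction of the sample can be cleaned. Apart from boundary cases, the answer is then of exact order $n^\beta$, with an explicit exponent that depends on the integer $\lceil\kappa\rceil$. Thus the mixing ratio, which affects only the constants in density estimation, causes infinitely many jumps in the exponent of this problem.

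**AMS subject classifications:** 62B15, 62G07, 62G20

**Keywords:** mixture model; hidden density; Le Cam deficiency; Besov space; Poisson process

## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. random vectors with density
$$g(x)=\theta h(x)+(1-\theta)f(x),\qquad x\in\Omega=[0,1]^d. \tag{1}$$
The ratio $\theta\in(0,1)$ and the continuous density $h$ are known, and the density $f$ is hidden. The model describes data contaminated by a known background. It is also the two-group model of multiple testing [8].

Kou and Liang [11] showed that wavelet estimators recover $f$ at the $L^p$ rates known for direct observations [7], up to logarithms. In their bounds, $\theta$ and $h$ enter only through constants. The simplest explanation would be that the sample can be *cleaned*, that is, converted into a sample from $f$ of proportional size. Every procedure for direct observations could then be used in (1). To decide whether this is so, we study the deficiency [13]
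$$\Delta(n,m)=\inf_{\mathcal K}\sup_{f\in\mathcal F_a}\|\mathcal KP_g^n-P_f^m\|_{TV},$$
where $\mathcal K$ ranges over Markov kernels from $\Omega^n$ to $\Omega^m$ and
$$\mathcal F_a=\Big\{f:\ \|f\|_{B^s_{\eta,q}}\le T,\ \int f=1,\ f\ge a\Big\},\qquad 0\le a<1 .$$

Robin et al. [19] and Chagny et al. [4] attach random weights to the observations in (1), in order to estimate $f$. Bernoulli factories [10, 16] transform coins, sampling correctors [3] repair samples on a finite set, and sample amplification [1] enlarges a sample that is already clean. The closest nonparametric results compare density estimation with white noise. In one dimension, equivalence holds above smoothness $1/2$ (Nussbaum [17]) and fails at $1/2$ (Brown and Zhang [2]). Ray and Schmidt-Hieber [18] found the order of the corresponding deficiencies. To our knowledge, $\Delta(n,m)$ has not been determined before.

Our results are as follows. For $a>0$, put
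$$b=\frac{\theta\|h\|_\infty}{1-\theta},\qquad \kappa=\frac{a+b}{a},\qquad k=\lceil\kappa\rceil\ge2,$$
$$\sigma=\min\Big\{s,\frac{2(s+d)}{d+2}\Big\},\qquad \beta=\frac{2s(k-1)+2\sigma}{d(k-1)+2\sigma}. \tag{2}$$
Say that the *yield is of order* $m_n$ if $\Delta(n,m)\to0$ when $m/m_n\to0$, and $\Delta(n,m)\to1$ when $m/m_n\to\infty$.

1. If $a>0$ and $s<d/2$, the yield is of order $n^\beta$. This is the main result. The exponent is less than one and is a step function of $\theta$.
2. If $a>0$ and $s>d/2$, then $\Delta(n,\lfloor cn\rfloor)$ tends to $0$ for $c<(1-\theta)/\kappa$ and to $1$ for $c>(1-\theta)/\kappa$.
3. On the whole Besov ball ($a=0$), the yield is of order $n^{s/(2s+d)}$.

Three boundary cases with $a>0$ are not fully settled. For $s=d/2$, and for $s=2<d/2$, our bounds differ by a factor $\ln n$. For $2<s<d/2$ with integer $\kappa$, we only place the exponent between its values for $k$ and $k+1$. The last two cases require $d\ge5$.

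The constant in item 2 is a ratio of Fisher informations, as [17] would suggest for $d=1$. Such ratios also govern conversions of quantum states [15]. The exponent in item 1 has a different source, namely clusters of $k$ nearby observations.

Section 2 collects preliminaries. Section 3 proves the lower bounds on $\Delta$. Section 4 constructs two cleaning procedures, and Section 5 gives examples.

## 2. Besov spaces and Poisson processes

We use periodic Besov spaces, with $1\le\eta,q\le\infty$ and $s>d/\eta$. The density $h$ need not be periodic. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$, $m$ or $f$. For a cube $Q$, $tQ$ is the concentric cube dilated by $t$. Put
$$s'=s-d(1/\eta-1/2)_+ ,$$
so that $s'>d/2$ exactly when $s>d/2$. Let $P_\ell$ be the $L^2$ projection onto functions that are polynomials, of degree at most $\lceil s\rceil$ in each variable, on every dyadic cube of side $\ell$. The next lemma is standard [6, 9].

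**Lemma 1.** *The ball $\{\|f\|_{B^s_{\eta,q}}\le T\}$ is equicontinuous and uniformly bounded by a constant $C_1$. On this ball, the Fourier coefficients $f_\omega$ and the projections satisfy*
$$\sum_{2^j\le|\omega|<2^{j+1}}|f_\omega|^2\lesssim2^{-2js'},\qquad \|f-P_\ell f\|_2\lesssim\ell^{s'} .$$
*If $\psi_Q$ are copies of a fixed smooth bump, translated and dilated into distinct dyadic cubes $Q$ of side $r$, then $\|\sum\xi_Q\psi_Q\|_{B^s_{\eta,q}}\lesssim r^{-s}\max|\xi_Q|$.*

Write $\mathrm{PP}(u)$ for the law of a Poisson process with intensity $u$.

**Lemma 2.** *For intensities $u,v$,*
$$\|\mathrm{PP}(u)-\mathrm{PP}(v)\|_{TV}\le\min\{\|u-v\|_1,\ \|\sqrt u-\sqrt v\|_2\}.$$
*For densities, $\|P_u^m-P_v^m\|_{TV}\le\sqrt m\,\|\sqrt u-\sqrt v\|_2$. Moreover, $P_u^n$ can be converted into $\mathrm{PP}(tu)$ with error at most $\Pr(\mathrm{Poi}(t)>n)$, and conversely with error at most $\Pr(\mathrm{Poi}(t)<n)$.*

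*Proof.* The $L^1$ bound follows by coupling through $\mathrm{PP}(u\wedge v)$. The other two follow from the Hellinger affinities $e^{-H^2/2}$ and $(1-H^2/2)^m$, where $H=\|\sqrt u-\sqrt v\|_2$. For the conversions, retain a Poisson number of the observations, or $n$ randomly chosen points of the process. □

Adding an independent process of intensity $t\theta(\|h\|_\infty-h)$ to $\mathrm{PP}(tg)$ gives
$$\mathrm{PP}(NG),\qquad G=f+b,\quad N=(1-\theta)t. \tag{3}$$
Hence the sample provides (3), up to an exponentially small error, whenever $N/n$ is a constant below $1-\theta$.

When $a>0$ and $s<d/2$, both bounds use two scales $\ell$ and $r$, which are negative powers of two. Given a constant $\Lambda>0$, choose them so that
$$n(n\ell^d)^{k-1}\asymp n^\beta,\qquad
\begin{cases}r=\ell,&s\le2,\\ \Lambda\le nr^{d+2}/\ell^2<2^{d+2}\Lambda,&s>2.\end{cases} \tag{4}$$
Put $\tau=\ell/r$. For $s>2$ we have $\tau^{d+2}\asymp n\ell^d$ and $nr^d\asymp\tau^2$. In both cases, (2) gives
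$$\tau^4r^{2s}\asymp n^{-2s/d}(n\ell^d)^{2\sigma/d}\asymp n^{-\beta}. \tag{5}$$
Since $0<\beta<1$, we have $n^{-1}\lesssim n\ell^d\le nr^d\lesssim n^{-c}$ for some $c>0$ and all large $n$. Fix an integer $J\ge1$, independent of $\Lambda$, such that
$$n(nr^d)^J\to0. \tag{6}$$

## 3. Lower bound estimation

As in [2, 18], we compare the two experiments under a prior. Let $f_\xi\in\mathcal F_a$ be random. Let $X$ be the contaminated sample, $\tilde Y$ the output of a kernel, and $Y$ a true clean sample. For every measurable set $\mathcal E$, the worst-case error of the kernel is at least
$$\Pr((\xi,Y)\in\mathcal E)-\Pr((\xi,\tilde Y)\in\mathcal E). \tag{7}$$
Moreover, the law of $\xi$ given $(X,\tilde Y)$ equals its law given $X$.

Fix a smooth periodic density $f_*$ vanishing near $0$, and put
$$f_0=a'+(1-a')f_*(\cdot-x_0),\qquad 0\le a'<1.$$
We assume that $T$ exceeds the Besov norms of all these functions by at least one. Suppose $a>0$ and $\kappa'<\kappa$. By taking $x_0$ near a maximum of $h$ and $a'>a$ close to $a$, we find a dyadic cube $\Omega_0$ on which
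$$f_0=a',\qquad G_0:=f_0+\frac{\theta h}{1-\theta}\ge\kappa'a'. \tag{8}$$

**Lemma 3.** *Let $\psi_Q$ be uniformly bounded $\mathbb R^{d+2}$-valued functions supported in disjoint cubes $Q$ of side $r$, on which a function $u$ is bounded below by a positive constant. Let $\xi_Q$ be independent and uniform on $\{\pm1\}^{d+2}$. Given $\xi$, let $\Pi$ have law $\mathrm{PP}(N(u+\alpha\sum\xi_Q\cdot\psi_Q))$, where $Nr^d\le1$ and $\alpha\to0$. Then the $\xi_Q$ are independent given $\Pi$. If $Q$ contains at most $J$ points, then*
$$\mathbb E[\xi_Q\mid\Pi]=S_Q+O(\alpha^2),\qquad S_Q=\alpha\Big(\sum_{x\in\Pi\cap Q}\frac{\psi_Q(x)}{u(x)}-N\int\psi_Q\Big).$$

*Proof.* The likelihood is a product over the cubes. The factor of $Q$ is proportional to
$$e^{-N\alpha\,\xi_Q\cdot\int\psi_Q}\prod_{x\in\Pi\cap Q}\Big(1+\alpha\frac{\xi_Q\cdot\psi_Q(x)}{u(x)}\Big)=1+\xi_Q\cdot S_Q+O(\alpha^2).$$
Bayes' formula gives the claim. □

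**Theorem 1.** *We have $\Delta(n,m)\to1$ in each of the following cases:*

*(i) $a>0$, $s<d/2$ and $m/n^\beta\to\infty$;*

*(ii) $a>0$ and $\liminf m/n>(1-\theta)/\kappa$;*

*(iii) $a=0$ and $m/n^{s/(2s+d)}\to\infty$.*

**Remark 1.** The integer $k$ arises as follows. At the worst location, a small relative change $t$ in $f$ causes a relative change $t/\kappa$ in $g$. The frequency of clusters of $j$ observations then changes by about $jt/\kappa$. To reproduce the fine structure of $f$ at full strength, a procedure needs clusters with $j\ge\kappa$.

**Remark 2.** Part (iii) is sharp. The linear wavelet estimator of [11] has $L^1$ risk $O(n^{-s/(2s+d)})$, and taking its normalized positive part at most doubles the risk. Drawing $m$ points from this density gives $\Delta(n,m)\lesssim mn^{-s/(2s+d)}$.

*Proof.* The deficiency increases with $m$, so we may decrease $m$ in each part.

**Part (i).** Assume $m\le n^\beta\ln n$. Take $\kappa'\in(k-1,\kappa)$ in (8). Use the scales (4), with a small $\Lambda$ chosen below.

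Divide $\Omega_0$ into cubes $Q$ of side $r$ and centre $x_Q$. For $x\in Q$, write $\bar x=(x-x_Q)/r$. Let $0\le\chi\le1$ be smooth, supported in $(-\frac12,\frac12)^d$, and equal to one on $[-\frac14,\frac14]^d$. Define
$$\psi_Q(x)=\chi(\bar x)\,(1,\bar x,|\bar x|^2),\qquad e_Q(y)=(\tau^2-|\bar y|^2,\,2\bar y,\,-1).$$
These vectors are bounded, and
$$e_Q(y)\cdot\psi_Q(x)=\chi(\bar x)\,\frac{\ell^2-|x-y|^2}{r^2}\le\tau^2\,\mathbb I_{\{|x-y|\le\ell\}}. \tag{9}$$
Equality holds when $x=y\in\frac12Q$.

With $\xi_Q$ as in Lemma 3, put
$$\alpha=c_0r^s,\qquad u_\xi=f_0+\alpha\sum_Q\xi_Q\cdot\psi_Q,\qquad f_\xi=u_\xi\Big/\int u_\xi .$$
Since $\int u_\xi=1+O(\alpha)$, Lemma 1 gives $f_\xi\in\mathcal F_a$ for small $c_0$ and large $n$. We also have $\alpha=o(\tau^2)$. This is clear for $s\le2$. For $s>2$, it follows from $\alpha\lesssim n^{-2/d}$ and $\tau^2\gtrsim n^{-2/(d+2)}$.

By Lemma 2, it suffices to bound the error of kernels from $\mathrm{PP}(2ng)$ to $\mathrm{PP}(mf/2)$. Moreover,
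$$n\,\mathbb E\Big(\int u_\xi-1\Big)^2\lesssim n\alpha^2r^d\to0.$$
So $f_\xi$ may be replaced by $u_\xi$ in both processes, which changes (7) by $o(1)$. From now on $X$ and $Y$ denote these Poisson processes.

For a configuration $y$, let $I(y)$ be the set of cubes that contain exactly one point $y_Q$ of $y$, with $y_Q\in\frac12Q$. Put
$$W(\xi,y)=\frac1{\alpha\tau^2|I(y)|}\sum_{Q\in I(y)}\xi_Q\cdot e_Q(y_Q).$$
Given $\xi$, the cubes belong to $I(Y)$ independently, each with probability $\asymp mr^d$. Hence $|I(Y)|\ge c_1m$ with probability tending to one, for some $c_1>0$. If $|I(y)|\ge c_1m$, then under any product law for $(\xi_Q)$, (5) gives
$$\operatorname{Var}W(\xi,y)\lesssim(m\alpha^2\tau^4)^{-1}\asymp n^\beta/m\to0. \tag{10}$$

For the clean process, Lemma 3 and the equality case of (9) give
$$\mathbb E[W(\xi,Y)\mid Y]=\frac1{a'}+O\Big(\frac{mr^d+\alpha}{\tau^2}\Big)=\frac1{a'}+o(1).$$

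Now consider $\tilde Y$. By (6), with probability tending to one no cube contains more than $J$ points of $X$. Let $R$ be the number of $k$-point subsets of $X$ with diameter at most $2\ell$. By (4), $\mathbb ER\lesssim n^\beta=o(m)$. In all but at most $R$ cubes of $I(\tilde Y)$, at most $k-1$ points of $X\cap Q$ lie within distance $\ell$ of the output point. Therefore, if $|I(\tilde Y)|\ge c_1m$, Lemma 3, (8) and (9) give
$$\mathbb E[W(\xi,\tilde Y)\mid X,\tilde Y]\le\frac{k-1}{\kappa'a'}+\frac{JR}{a'c_1m}+C\frac{nr^d}{\tau^2}+o(1),$$
where $C$ does not depend on $\Lambda$.

The second term tends to zero in probability. The third tends to zero if $s\le2$, and is at most $2^{d+2}C\Lambda$ if $s>2$. Fix $t$ strictly between $(k-1)/(\kappa'a')$ and $1/a'$, and take $\Lambda$ small enough. By (10) and Chebyshev's inequality, the set
$$\mathcal E=\{|I(y)|\ge c_1m,\ W(\xi,y)>t\}$$
makes (7) tend to one, uniformly over kernels.

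**Part (ii).** Assume $m=\lfloor cn\rfloor$, and choose $\kappa'<\kappa$ with $v^2:=c\kappa'/(1-\theta)>1$. Put $g_0=(1-\theta)G_0$. Fix $D$, and take smooth functions $\psi_1,\dots,\psi_D$ with disjoint supports in $\Omega_0$ such that
$$\int\psi_j=0,\qquad (1-\theta)^2\int\psi_j^2/g_0=1.$$
By (8), $c\int\psi_j^2/a'\ge v^2$. For independent uniform signs $\xi_j$, let
$$f_\xi=f_0+n^{-1/2}\sum_j\xi_j\psi_j,\qquad W(\xi,y)=\frac1D\sum_j\xi_j\operatorname{sign}\sum_i\psi_j(y_i).$$
Then $f_\xi\in\mathcal F_a$ for large $n$.

Let $Z,Z_1,\dots,Z_D$ be independent standard normal variables, and write $\Theta(t)=\Pr(|Z|\le t)$. By the central limit theorem, the summands of $W(\xi,Y)$ converge jointly to independent signs with means at least $\Theta(v)$.

Given $X$, the $\xi_j$ are independent with means $\tanh L_j$, where
$$L_j=n^{-1/2}\sum_i(1-\theta)\frac{\psi_j(X_i)}{g_0(X_i)}+O(n^{-1/2}).$$
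The vector $(L_j)$ converges in law to $(\xi_j+Z_j)$, and $\mathbb E|\tanh(\xi_j+Z_j)|=\Theta(1)$. Given $(X,\tilde Y)$, the variable $W(\xi,\tilde Y)$ has mean at most $D^{-1}\sum|\tanh L_j|$ and variance at most $1/D$. Take $\mathcal E=\{2W>\Theta(1)+\Theta(v)\}$. Chebyshev's inequality and (7) give $\liminf\Delta(n,m)\ge1-C/D$, with $C$ depending only on $v$. Now let $D\to\infty$.

**Part (iii).** Take $a'=0$ and a dyadic cube $\Omega_0$ on which $f_0=0$ and $h\ge\|h\|_\infty/2$. Let $r\asymp n^{-1/(2s+d)}$ be dyadic and $\alpha=c_0r^s$. We may assume $m\alpha\le\ln n$.

In each cube $Q\subset\Omega_0$ of side $r$, place two disjoint translates $\chi_Q,\chi_Q'$ of a dilated nonnegative bump. For independent $\xi_Q$, uniform on $\{0,1,2\}$, let
$$f_\xi=(1-t_n)f_0+\alpha\sum_Q\big(\xi_Q\chi_Q+(2-\xi_Q)\chi_Q'\big).$$
The normalizing constant $t_n=O(\alpha)$ is not random, and $f_\xi\in\mathcal F_0$ for small $c_0$.

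Given $X$, the $\xi_Q$ are independent, with laws $p_Q$, say. On $Q$, the mixture density is bounded below, and it is affine in $\xi_Q$ with slope $O(\alpha)$. With probability tending to one, every cube contains $O(nr^d)=O(\alpha^{-2})$ observations. On this event,
$$p_Q(1)^2\le(1+C\alpha^2)^{C/\alpha^2}p_Q(0)p_Q(2)\le C_0\,p_Q(0).$$

Let $I(y)$ be the set of cubes with $\chi_Q(y_i)>0$ for some $i$. Let $\mathcal E$ require that $|I|\ge c_1m\alpha$, that no cube of $I$ has $\xi_Q=0$, and that at least a quarter have $\xi_Q=1$.

The numbers of clean points under bumps $\chi_Q$ with $\xi_Q=1$ and $\xi_Q=2$ are of order $m\alpha\to\infty$, and their ratio tends to $1/2$ in probability. With high probability they lie in distinct cubes, since $(m\alpha)^2r^d\to0$. Thus $\Pr((\xi,Y)\in\mathcal E)\to1$ for small $c_1$.

Now condition on $(X,\tilde Y)$. If $\sum_Ip_Q(1)\le|I|/8$, Chebyshev's inequality bounds the probability of $\mathcal E$ by $8/|I|$. Otherwise $\sum_Ip_Q(0)\ge|I|/(64C_0)$ by the Cauchy–Schwarz inequality, and the probability is at most $e^{-|I|/(64C_0)}$. Hence (7) tends to one. □

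## 4. Upper bound estimations

Throughout this section $a>0$.

### 4.1. A procedure for smooth densities

We first subtract the background exactly by a signed kernel, and then take its normalized positive part. Lou, Bresler and Pananjady [14] use this device for location models. The main task here is to show that the negative part is exponentially small.

**Lemma 4.** *Fix $D$ and $c_0,C_0>0$. Let $v,A_1,\dots,A_\nu\in\mathbb R^D$ satisfy $|A_i|\le C_0$ and $|v|,\nu\le C_0\lambda$. Put $\mu=\sum A_i-v$, and suppose that*
$$\Sigma:=\operatorname{diag}(\mu)-\sum_iA_iA_i^{\top}\succeq c_0\lambda I.$$
*With $\zeta=z-(1,\dots,1)$, expand*
$$\Gamma(z)=e^{-v\cdot\zeta}\prod_i(1+A_i\cdot\zeta)=\sum_{\mathbf m\in\mathbb N_0^D}p(\mathbf m)z^{\mathbf m}.$$
*Then $\sum p(\mathbf m)=1$. For large $\lambda$, $\sum p(\mathbf m)^-\le Ce^{-c\lambda}$. All constants depend only on $D,c_0,C_0$.*

*Proof.* The first claim holds because $\Gamma$ is entire and $\Gamma(1,\dots,1)=1$.

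Take exponentials coordinatewise. The function $F(u)=\lambda^{-1}\ln\Gamma(e^u)$ is analytic and uniformly bounded in a fixed complex neighbourhood of $0$. It satisfies
$$F(0)=0,\qquad\nabla F(0)=\mu/\lambda,\qquad\nabla^2F(0)=\Sigma/\lambda.$$
Hence there is $t_0>0$ such that, for real $|u|,|t|\le t_0$,
$$\nabla^2F(u)\succeq c_0I/2,\qquad \operatorname{Re}F(u+it)-F(u)\le-c_0|t|^2/8 .$$

The inequality $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$ gives
$$\lambda^{-1}\ln|\Gamma(z)|\le\lambda^{-1}\Big(\mu\cdot\operatorname{Re}\zeta+\frac12\sum_i|A_i\cdot\zeta|^2\Big).$$
The right side is uniformly Lipschitz on bounded sets. When all $|z_j|=1$, we have $\operatorname{Re}\zeta_j=-|\zeta_j|^2/2$, so it equals $-\zeta^*\Sigma\zeta/(2\lambda)\le-c_0|\zeta|^2/2$. Using this for $|t|\ge t_0$, we find $u_0\in(0,t_0]$ such that
$$|\Gamma(e^{u+it})|\le\Gamma(e^u)e^{-c\lambda|t|^2},\qquad|u|\le u_0,\ t\in[-\pi,\pi]^D. \tag{11}$$
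For these $u$, Cauchy's formula reads
$$p(\mathbf m)=\frac{e^{\lambda F(u)-u\cdot\mathbf m}}{(2\pi)^D}\int_{[-\pi,\pi]^D}\frac{\Gamma(e^{u+it})}{\Gamma(e^u)}e^{-it\cdot\mathbf m}\,dt. \tag{12}$$

Suppose $|\mathbf m-\mu|\le c_0u_0\lambda/5$. The function $F(u)-u\cdot\mathbf m/\lambda$ vanishes at $0$ and is positive on $|u|=u_0$. It therefore has an interior minimum, where $\nabla F(u)=\mathbf m/\lambda$. Use this $u$ in (12), and rescale $t$ by $\sqrt\lambda$. Taylor's formula and (11) show that the integral is
$$\lambda^{-D/2}\big\{(2\pi)^{D/2}(\det\nabla^2F(u))^{-1/2}+o(1)\big\},$$
uniformly. Thus $p(\mathbf m)>0$ for large $\lambda$.

For every other $\mathbf m$, take $u=u_1(\mathbf m-\mu)/|\mathbf m-\mu|$ with a small fixed $u_1>0$. Then (11) and (12) give
$$|p(\mathbf m)|\le e^{C\lambda u_1^2-u_1|\mathbf m-\mu|}\le e^{-u_1|\mathbf m-\mu|/2}.$$
Summing over these $\mathbf m$ proves the lemma. □

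**Lemma 5.** *Fix $0<\rho<1/\kappa$. There is $\gamma>0$ such that, for large $\lambda$, some kernel $\mathcal K$ satisfies*
$$\|\mathcal K\,\mathrm{PP}(\lambda(f+b))-\mathrm{PP}(\rho\lambda P_1f)\|_{TV}\le Ce^{-c\lambda}$$
*for all $f:[0,1]^d\to[a,C_1]$ with oscillation at most $\gamma$. For these functions, $P_1f\ge0$.*

*Proof.* Choose $\epsilon>0$ with $(1+\epsilon)\rho\kappa<1$. Let $B_j$, $j\in\{0,\dots,L\}^d$, be the tensor Bernstein polynomials of degree $L$, normalized to be densities. Put $D=(L+1)^d$.

Write each polynomial $u$ in the range of $P_1$ as $D^{-1}\sum c_j(u)B_j$. Then $c_j(1)=1$, and for a monomial $x^\iota$,
$$c_j(x^\iota)=\prod_i\binom{j_i}{\iota_i}\Big/\binom L{\iota_i}=(j/L)^\iota+O(1/L).$$
The range of $P_1$ has finite dimension. By convergence of Riemann sums, we can therefore fix $L$ so that $D^{-1}\sum c_j(u)^2\le(1+\epsilon)\|u\|_2^2$ on it.

Define a vector of polynomials $A=(A^j)$ by $\int A^ju=\rho D^{-1}c_j(P_1u)$ for $u\in L^2$. Then
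$$\sum_j\Big(\int A^jf\Big)B_j=\rho P_1f,\qquad\int A^j=\frac\rho D,\qquad\int AA^\top\preceq\frac{(1+\epsilon)\rho^2}{D}I.$$

Given the input points $x_1,\dots,x_\nu$, form $\Gamma$, $p$ and $\Sigma$ as in Lemma 4, with $A_i=A(x_i)$ and $v=\lambda b\int A$. The kernel draws $\mathbf m$ with probability proportional to $p(\mathbf m)^+$. It then draws $\mathbf m_j$ independent points from each $B_j$.

We have
$$\mathbb E\Sigma=\lambda\Big(\operatorname{diag}\int Af-\int AA^\top(f+b)\Big).$$
For constant $f\ge a$, we have $f+b\le\kappa f$, and hence
$$\mathbb E\Sigma\succeq\lambda\rho D^{-1}a\big(1-(1+\epsilon)\rho\kappa\big)I=:3c_0\lambda I.$$
For small $\gamma$, it follows that $\mathbb E\Sigma\succeq2c_0\lambda I$ for all admissible $f$. In particular $\int A^jf>0$, so $P_1f\ge0$.

Up to constants, the entries of $\Sigma$ are sums of bounded functions over a Poisson process. By Bernstein's inequality, the hypotheses of Lemma 4 hold on an event $\mathcal G$ with $\Pr(\mathcal G^c)\le Ce^{-c\lambda}$.

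The Poisson product formula gives, when all $|z_j|=1$,
$$\mathbb E\Gamma(z)=\exp\Big(\lambda\zeta\cdot\int Af\Big),\qquad\mathbb E|\Gamma(z)|^2=\exp(-\zeta^*\,\mathbb E\Sigma\,\zeta)\le1.$$
Thus $p_0:=\mathbb Ep$ is the law of independent Poisson counts with means $\lambda\int A^jf$, and $\mathbb Ep(\mathbf m)^2\le1$. Counts with law $p_0$ would give exactly $\mathrm{PP}(\rho\lambda P_1f)$. By Lemma 4, the actual law $p_1$ of the counts satisfies
$$(1+Ce^{-c\lambda})\,p_1(\mathbf m)\ge\mathbb E[p(\mathbf m)\mathbb I_{\mathcal G}]\ge p_0(\mathbf m)-\Pr(\mathcal G^c)^{1/2}.$$
Sum $(p_0-p_1)^+$ over a box $[0,C'\lambda]^D$ whose complement has exponentially small $p_0$-mass. This gives the claim. □

**Theorem 2.** *Let $c<(1-\theta)/\kappa$. For $1\le m\le cn$,*
$$\Delta(n,m)\lesssim\sqrt m\,\Big(\frac{\ln n}{n}\Big)^{s'/d}.$$
*In particular, $\Delta(n,\lfloor cn\rfloor)\to0$ if $s>d/2$.*

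**Remark 3.** Theorem 1(ii) shows that the constant is optimal. About $(1-\theta)n$ observations really come from $f$, so not knowing which ones costs exactly the factor $\kappa$. For $s=d/2$, the theorem allows $m=o(n/\ln n)$.

*Proof.* Choose constants $N/n<1-\theta$ and $\rho<1/\kappa$ with $\rho N/n>c$, and generate (3). Take a dyadic $\ell$ such that $\lambda=N\ell^d$ lies between $C_2\ln n$ and $2^dC_2\ln n$.

By Lemma 1, the oscillation of $f$ on cubes of side $\ell$ tends to zero uniformly. Apply Lemma 5 independently in each cube, after rescaling. For large $C_2$, the output is within $O(n^{-s'/d})$ of $\mathrm{PP}(\rho NP_\ell f)$.

The function $P_\ell f$ is a density. By Lemma 2, we obtain $m$ observations from it with an exponentially small additional error. Finally,
$$\|P^m_{P_\ell f}-P_f^m\|_{TV}\le\sqrt{m/a}\,\|f-P_\ell f\|_2\lesssim\sqrt m\,\ell^{s'}.\qquad\square$$

### 4.2. A procedure for rough densities

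Let $s<d/2$, which forces $\eta>2$. The next procedure works at a scale where almost all cubes are empty. It needs a preliminary estimator without logarithmic loss, obtained from level-dependent thresholds as in Delyon and Juditsky [5].

**Lemma 6.** *In model (1), there is an estimator $\hat f$ with values in $[a,C_1]$ such that*
$$\mathbb E\|\hat f-f\|_4^4\lesssim n^{-4s/(2s+d)}\le n^{-\beta}.$$

*Proof.* The last inequality follows from
$$1-\beta=\frac{d-2s}{d+2\sigma/(k-1)}\ge\frac{d-2s}{d+2s}.$$

Use a sufficiently regular periodized Daubechies basis. Let $\hat f_\Psi$ be the unbiased estimator of the coefficient $f_\Psi$ from [11], and put $e_\Psi=\hat f_\Psi-f_\Psi$. At levels with $2^{jd}\le n$, we have $\mathbb E|e_\Psi|^p\lesssim n^{-p/2}$ for every $p\ge1$ [11, Lemmas 5 and 7].

Let $2^{j_0}\asymp n^{1/(2s+d)}$. The linear estimator at level $j_0$ has stochastic error of the required order. If $\eta\ge4$, so does its bias, and we are done.

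If $2<\eta<4$, add the levels $j\ge j_0$ with $2^{jd}\le n$. Keep a coefficient when $|\hat f_\Psi|\ge2t_j$, where $t_j=n^{-1/2}2^{\epsilon(j-j_0)}$. Its error is at most
$$3\min(|f_\Psi|,t_j)+3|e_\Psi|\,\mathbb I_{\{|e_\Psi|>t_j\}}.$$
At level $j$, we have $\|\sum c_\Psi\Psi\|_4^4\lesssim2^{jd}\sum c_\Psi^4$ and $\sum|f_\Psi|^\eta\lesssim2^{-j(\eta s+\eta d/2-d)}$. The expected fourth power of the $L^4$ error at this level is therefore at most a constant times
$$t_j^{4-\eta}2^{-j(\eta s+\eta d/2-2d)}+2^{2jd}n^{-2}2^{-\epsilon(p-4)(j-j_0)}.$$
Both terms have order $n^{-4s/(2s+d)}$ at $j_0$. Since $\eta s+\eta d/2>2d$, both decrease geometrically if $\epsilon$ is small and then $p$ is large. Minkowski's inequality sums the levels. The omitted levels contribute $O(n^{-4(s-d/\eta+d/4)/d})=O(n^{-1})$.

In both cases, clipping to $[a,C_1]$ does not increase the error. □

The next lemma turns a nonnegative unbiased estimator of an intensity into a Poisson process. For a single coin, this principle is familiar from Bernoulli factories [12]. A *block* is a fixed finite family of independent Poisson processes on the torus.

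**Lemma 7.** *For each dyadic cube $Q$ of side $t\le1/2$, let $Z_Q\ge0$ be a function on $Q$ computed from the restriction of a block to $2Q$. Suppose that $\int Z_Q\le1$ and $\int\mathbb EZ_Q\le p\le1/2$. From $2^dJ$ independent copies of the block, one can generate a process within $t^{-d}(2p)^{J+1}$ of $\mathrm{PP}(\sum_Q\mathbb EZ_Q)$.*

*Proof.* Divide the cubes into $2^d$ parity classes, and give $J$ blocks to each class. Within a class, the cubes $2Q$ have disjoint interiors. We thus obtain $J$ copies of each $Z_Q$, all independent.

A *trial* uses one copy. With probability $\int Z_Q$ it produces a point with density proportional to $Z_Q$, and otherwise it produces nothing. In each cube, perform $\nu$ trials, where $\nu$ is the number of fixed points of an independent uniform permutation of $J$ letters.

Put $p_Q=\int\mathbb EZ_Q$. Given their number, the points produced in $Q$ are i.i.d. with density $\mathbb EZ_Q/p_Q$. Since $\mathbb E\binom\nu j=1/j!$ for $j\le J$, their number has generating function
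$$\mathbb E\big(1+p_Q(z-1)\big)^\nu=\sum_{j\le J}\frac{p_Q^j(z-1)^j}{j!}.$$
Its coefficients differ from those of $e^{p_Q(z-1)}$ by at most $\sum_{j>J}(2p)^j/j!\le(2p)^{J+1}$ in $\ell^1$. Summing over the cubes completes the proof. □

**Theorem 3.** *Let $s<d/2$. Suppose that $s<2$, or that $s>2$ and $\kappa$ is not an integer. If $m=o(n^\beta)$, then $\Delta(n,m)\to0$.*

**Remark 4.** Together with Theorem 1(i), this shows that the yield is of order $n^\beta$. Since $\beta>2s/d$, it exceeds the guarantee of Theorem 2 by a power of $n$. The usual bound for resampling from a density estimator is smaller still, namely $m=o(n^{2s/(2s+d)})$.

**Remark 5.** For $s=2$, the proof for $s<2$ applies with an extra factor $\ln n$ in (14), and allows $m=o(n^\beta/\ln n)$. For $s>2$ and integer $\kappa$, decreasing $a$ slightly shows that the exponent with $k+1$ in place of $k$ is attainable.

*Proof.* Choose $M$ with $m=o(M)$ and $M=o(n^\beta)$. By Lemma 2, it suffices to generate $\mathrm{PP}(Mf)$ with error $o(1)$.

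Compute $\hat f$ from half of the sample. By (3) and random splitting, the other half provides $2^dJ(k+1)$ independent processes with law $\mathrm{PP}(NG)$, where $N\asymp n$, up to an error $o(1)$. Use the scales (4), with a large $\Lambda$ chosen below.

*Step 1: a decomposition into nonnegative parts.* Let $\mu$ be the uniform density on $[-\ell/2,\ell/2]^d$. Put
$$U=\mu*G,\qquad\hat U=\mu*\hat f+b,\qquad\gamma=a(1-\kappa/k)\ge0.$$

If $s<2$, let $w=0$. If $s>2$, then $\gamma>0$. In that case, take a smooth kernel $\varphi$ supported in $[-\frac14,\frac14]^d$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Set
$$\varphi_r=r^{-d}\varphi(\cdot/r),\qquad w=\varphi_r-\mu*\varphi_r .$$
For large $n$, $w$ is supported in $[-r/2,r/2]^d$. Since $\mu$ is symmetric, $\|w\|_\infty\le C\ell^2r^{-d-2}\le Cn/\Lambda$, with $C$ independent of $\Lambda$. Fix $\Lambda$ so large that
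$$J\|w\|_\infty\le\gamma N. \tag{13}$$

Define
$$u_1=\Big(1-\frac1k\Big)\hat U-b-\gamma,\qquad u_2=\frac{U^k}{k\hat U^{k-1}},\qquad u_3=\gamma+w*G.$$
We have $u_1\ge0$, because $\hat U\ge a+b$ and $(1-1/k)(a+b)-b=\gamma$. Also $u_3\ge0$ for large $n$, since $\|w\|_1\lesssim\tau^2\to0$ when $s>2$. Put $\tilde f=u_1+u_2+u_3$.

*Step 2: the approximation error.* We have
$$\tilde f-f=\Big[\Big(1-\frac1k\Big)\hat U+\frac{U^k}{k\hat U^{k-1}}-U\Big]+\big[U+w*G-G\big].$$
As a function of $U$, the first bracket and its derivative vanish at $\hat U$. It is therefore $O((U-\hat U)^2)$. Since $\|U-\hat U\|_4\le\|f-\hat f\|_4$, Lemma 6 bounds its expected squared $L^2$ norm by $O(n^{-\beta})$.

The second bracket is obtained from $G$ by a Fourier multiplier. For $s<2$, the multiplier is $O(\min(1,\ell|\omega|)^2)$. For $s>2$, it is the product $-(1-\mu_\omega)(1-(\varphi_r)_\omega)$, which is $O((\ell|\omega|)^2\min(1,r|\omega|)^s)$. Here $s'=s$. Lemma 1 gives, in the two cases,
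$$\|U+w*G-G\|_2^2\lesssim
\begin{cases}\sum_j\min(1,\ell2^j)^4\,2^{-2js}\lesssim\ell^{2s},\\[2pt]
\sum_j(\ell2^j)^4\min(1,r2^j)^{2s}\,2^{-2js}\lesssim\tau^4r^{2s}.\end{cases} \tag{14}$$
By (5), $\mathbb E\|\tilde f-f\|_2^2\lesssim n^{-\beta}$. Hence Lemma 2 gives
$$\mathbb E\|\mathrm{PP}(M\tilde f)-\mathrm{PP}(Mf)\|_{TV}\le\sqrt{M/a}\;\mathbb E\|\tilde f-f\|_2\to0. \tag{15}$$

*Step 3: generating the three parts.* Condition on $\hat f$. The intensity $Mu_1$ is known and can be simulated directly. The same holds for $Mu_3$ when $s<2$.

For $Mu_2$, take a block $\Pi_1,\dots,\Pi_k$ and set
$$Z(y)=\frac{M}{k\hat U(y)^{k-1}}\prod_{i=1}^k\frac{\Pi_i(y+[-\ell/2,\ell/2]^d)}{N\ell^d}.$$
Then $\mathbb EZ=Mu_2$. On a cube $Q$ of side $\ell$, put $Z_Q=Z$ if every $\Pi_i(2Q)\le J$, and $Z_Q=0$ otherwise. By (4),
$$\int Z_Q\lesssim\frac{M\ell^d}{(n\ell^d)^k}\asymp\frac M{n^\beta}\to0,\qquad\int\mathbb EZ_Q\lesssim n\ell^d.$$
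Thus Lemma 7 applies, with error $O(n(n\ell^d)^J)$.

A Poisson variable $\nu$ with mean $t$ satisfies $\mathbb E[\nu\,\mathbb I_{\{\nu>J\}}]\le t^{J+1}$. Bounding each count in $Z$ by $\Pi_i(2Q)$, we get
$$\Big\|Mu_2-\sum_Q\mathbb EZ_Q\Big\|_1\lesssim M(n\ell^d)^J.$$
By (6) and Lemma 2, we obtain $\mathrm{PP}(Mu_2)$ with error $o(1)$.

For $Mu_3$ with $s>2$, take a block consisting of one process $\Pi$ and set
$$Z(y)=M\Big(\gamma+\frac1N\sum_{x\in\Pi}w(y-x)\Big).$$
Then $\mathbb EZ=Mu_3$. On a cube $Q$ of side $r$, put $Z_Q=Z$ if $\Pi(2Q)\le J$, and $Z_Q=0$ otherwise. By (13), $0\le Z_Q\le2\gamma M$, so $\int Z_Q\lesssim nr^d\to0$. When $\Pi(2Q)>J$, we have $|Z|\lesssim M\,\Pi(2Q)$ on $Q$. The error in Lemma 7 and the truncation error are therefore both $O(n(nr^d)^J)=o(1)$.

These bounds are uniform in $f$ and $\hat f$. Given $\hat f$, the three outputs are independent, so their union is within $o(1)$ of $\mathrm{PP}(M\tilde f)$. Together with (15), this proves the theorem. □

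## 5. Numerical examples

The following values are computed from the theorems, not simulated. Take $h\equiv1$ and $a=1/2$, so that $\kappa=(1+\theta)/(1-\theta)$.

**Example 1.** Let $s>d/2$. The optimal fraction is $(1-\theta)^2/(1+\theta)$. At $\theta=0.1$, the ratio used in the simulations of [11], 90% of the observations are clean. The largest clean sample that can be extracted has size about $0.736\,n$.

**Example 2.** Let $d=1$, $s=1/4$ and $\eta>4$. Then $\beta=k/(2k-1)$, and the first steps are shown in Table 1. For every $\theta$, the $L^2$ estimation rate is $n^{-1/6}$.

| $\theta$ | $(0,\frac13]$ | $(\frac13,\frac12]$ | $(\frac12,\frac35]$ | $(\frac35,\frac23]$ |
|---|---|---|---|---|
| $k$ | 2 | 3 | 4 | 5 |
| Yield | $n^{2/3}$ | $n^{3/5}$ | $n^{4/7}$ | $n^{5/9}$ |

Table 1: The order of the yield as a function of the mixing ratio.

**Example 3.** Let $d=8$, $s=3$, $\eta>8/3$ and $\theta<1/3$. Then $k=2$, $\sigma=11/5$, and the yield is of order $n^{26/31}$. Extrapolating the formula for $s<2$ would give $n^{6/7}$, which Theorem 1(i) rules out.
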